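\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newenvironment{Proof}[1][Proof]{\noindent\textbf{#1: }}{\hspace{\stretch{1}}$\square$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{On the Time a P2P Network Needs\\ to Become Almost Stable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a network where peers choose their mates according to preference lists, a configuration is \emph{almost stable} if at most a fraction $\eps$ of the acceptable pairs are blocking. We determine how many synchronous communication rounds are needed to reach such a configuration, for a small fixed $\eps$, bounded quotas and messages of unrestricted size.

If peers toss only private coins, every protocol needs $\Omega(\log n)$ rounds on some network of $n$ peers. This holds even for bipartite networks with unit quotas and one global ranking. Conversely, almost stability can be reached in expectation in $O(1+\log\kappa)$ rounds, where $\kappa<n$ is the ratio of the maximum degree to the average degree. This upper bound covers all instances without an odd preference cycle, including the acyclic and bipartite ones. It also covers arbitrary preferences once the average degree exceeds a constant.

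On the same instances, a few shared random bits bring the time down to a constant, as Chang and Chatterjee first showed for the marriage problem. Our lower bound proves that shared bits are necessary for this.
\end{abstract}

\noindent\textbf{Keywords:} P2P networks, almost stable matchings, convergence time, shared randomness

\section{Introduction}

Many peer-to-peer (P2P) applications let each peer select a few collaborators according to bandwidth, latency or common interests. Lebedev, Mathieu, Viennot, Gai, Reynier and de Montgolfier~\cite{LMV} modeled this selection as a stable $b$-matching problem. They proved that acyclic preferences lead to a unique stable configuration and bounded the time needed to reach it. They also asked how the speed of convergence compares with the speed at which the network changes.

Exact stability is a demanding target for this comparison. On a path whose peers are ranked from one end to the other, the stable mate of the last peer depends on the parity of the length, so any protocol needs linear time. But an application can usually tolerate a small fraction of blocking pairs. The relevant question is then whether such an \emph{almost stable} configuration can be reached in a time that does not depend on the size of the network. The answer is known to be positive for bipartite networks in three cases: the degrees are bounded~\cite{FKPS}, the degrees are comparable~\cite{OR}, or the peers share some random bits~\cite{CC}.

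Our main result is that the answer is negative in general. Peers that toss only private coins need $\Omega(\log n)$ rounds, whatever the protocol. The bound already holds for global preferences, the simplest class in~\cite{LMV} and the one used there to describe BitTorrent. To our knowledge, no lower bound growing with $n$ was known for a fixed fraction of blocking pairs.

We also identify the parameter responsible for this cost. It is the ratio $\kappa$ of the maximum degree to the average degree. A symmetric, damped form of the Gale--Shapley algorithm, followed by a rounding step, needs only $O(1+\log\kappa)$ rounds. It accepts bounded quotas and non-bipartite networks, provided there is no odd preference cycle or the average degree is a large enough constant. With a few shared random bits it runs in constant time.

Section~\ref{sec:background} reviews earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:layered} builds a family of networks that carry one bit of information over a long distance in spite of errors. Section~\ref{sec:slow} derives the lower bound from it. The upper bounds are proved in Section~\ref{sec:convergence}.

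\section{Background: almost stable matchings}
\label{sec:background}

Gale and Shapley~\cite{GS} showed that a stable matching always exists in a bipartite instance (the marriage problem) and may fail to exist otherwise (the roommates problem). Kipnis and Patt-Shamir~\cite{KP} proved polynomial lower bounds for computing one in a distributed way.

Eriksson and H\"aggstr\"om~\cite{EH} proposed to measure instability by the proportion of pairs that are blocking. Flor\'een, Kaski, Polishchuk and Suomela~\cite{FKPS} showed that in bipartite graphs of bounded degree, a constant number of Gale--Shapley rounds leaves few blocking pairs. Ostrovsky and Rosenbaum~\cite{OR} reached an $\eps$ fraction of blocking pairs in polylogarithmic time on all bipartite graphs, and in constant time when the lists have comparable lengths. Recently, Chang and Chatterjee~\cite{CC} obtained constant time for the marriage problem with the help of a few shared random bits. When messages are unrestricted, $O(\eps^{-1}\log n)$ rounds suffice for that problem with private coins: one cuts an $\eps$ fraction of the edges by a low-diameter decomposition~\cite{MPX} and solves each cluster exactly. Our lower bound shows that this dependence on $n$ is optimal.

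Lower bounds that only compare local views, such as those of~\cite{KMW}, are insensitive to shared coins. They cannot give our result by themselves. Separations between shared and private coins are known for specially constructed local problems~\cite{BGK}.

Several of our ingredients are borrowed. Matchings simulate comparator circuits~\cite{MS}. Threshold gates wired by expanders restore a noisy signal, an idea of von Neumann~\cite{vN} and Pippenger~\cite{Pip}. Topological arguments have been used to show the limits of replicable learning without shared randomness~\cite{CMY}. What is new in our lower bound is the use of a fixed point to move most of the edges of the network to the place where the protocol makes its errors.

For the upper bounds, we use the non-expansiveness of proposal maps, due to Subramanian~\cite{Sub} and Feder~\cite{Fed}, in the fractional setting of Ba\"iou and Balinski~\cite{BB}. Our rounding combines edge sampling~\cite{ACC} with local improvements~\cite{NO}. The grouping of degrees in Theorem~\ref{thm:shared} adapts a reduction for weighted matchings~\cite{GP}.

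\section{Networks as distributed instances}
\label{sec:model}

We keep the vocabulary of~\cite{LMV}. An \emph{instance} has $n$ peers and an undirected \emph{acceptance graph} with $m$ edges. Each peer $p$ ranks its $d(p)$ neighbors strictly and has an integer \emph{quota} $b(p)$, with $1\le b(p)\le b$. A \emph{configuration} $C$ is a set of edges that gives each peer $p$ at most $b(p)$ \emph{mates}. A peer with fewer mates than its quota is \emph{under-mated}. An edge outside $C$ is a \emph{blocking pair} if each of its ends is under-mated or prefers the other end to its worst mate. We write $\beta(C)$ for the number of blocking pairs. The goal is $\beta(C)\le\eps m$.

Preferences are \emph{global} if all lists follow one ranking of the peers. A \emph{preference cycle} is a cycle of the acceptance graph in which every peer prefers its successor to its predecessor. Let $\nu$ be the largest number of vertex-disjoint preference cycles of odd length. Acyclic instances and bipartite instances have $\nu=0$.

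Let $\Delta$ be the maximum degree, and $n_+$ the number of peers that have a neighbor. The \emph{average degree} is $2m/n_+$. The \emph{heterogeneity} of the instance is
\[
\kappa=\frac{\Delta\, n_+}{2m},\qquad\text{so that}\quad 1\le\kappa\le\Delta<n .
\]

Protocols run in the usual LOCAL model. Initially a peer knows its identifier, its quota and its list. It also knows $n$ and the parameters of the protocol, such as $\eps$, $b$ and an upper bound on $\kappa$. In each synchronous \emph{round} it computes freely and sends an arbitrary message to each neighbor. After the last round, each peer $p$ names at most $b(p)$ neighbors. The output is the set of pairs that name each other.

A protocol uses \emph{private coins} if the random bits of different peers are independent. It uses \emph{shared coins} if, in addition, all peers can read one common random string.

\section{Layered networks}
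\label{sec:layered}

In this section and the next, all quotas are $1$. We fix $j=5000$, take a large integer $K$, and put
\[
N=(4j)^{3K},\qquad N_\ell=3^{K-\ell}N,\qquad s=4^K .
\]

We first build a \emph{skeleton}. It has $N_\ell$ \emph{hubs} at each \emph{level} $\ell=0,\dots,K$. For every number of vertices per side, there is a $j$-regular bipartite multigraph whose biadjacency matrix has second singular value at most $2\sqrt{j-1}$~\cite{MSS}. For $\ell\ge1$, we split level $\ell-1$ into three blocks of $N_\ell$ hubs, and join each block to level $\ell$ by such a multigraph. We then subdivide each edge by a node called a \emph{relay}.

The $3jN_\ell$ relays between levels $\ell-1$ and $\ell$, with their edges, form \emph{layer} $\ell$. Each has a \emph{source} at level $\ell-1$ and a \emph{target} at level $\ell$. A hub has $3j$ incoming relays, except at level $0$, and $j$ outgoing relays, except at level $K$. All degrees in the skeleton are at most $4j$.

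Each relay now becomes a group of $s$ peers, and each hub a group of $2js$ peers. The global ranking lists the groups one after another, from best to worst: the hubs of level $0$, the relays of layer $1$, the hubs of level $1$, and so on. Identifiers are fixed once and for all. The number of peers is $2^{O(K)}$.

The acceptance graph depends on a vector of densities $\rho\in[0,1]^K$ and on an \emph{input} $i\in\{0,1\}$. If $i=1$, we delete the skeleton edges incident to level $0$. For each remaining skeleton edge of layer $\ell$, each pair of peers across its two groups is made acceptable with probability $\rho_\ell$, independently. We call this random instance $G(\rho,i)$. It is bipartite and has global preferences.

Consider any configuration. For a hub and a relay $u,u'$ joined by a remaining skeleton edge, in either order, let $X(u,u')$ be the set of peers of $u$ that are single or whose mate lies in a group ranked after $u'$. Then
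\begin{equation}\label{eq:block}
\text{every acceptable pair between $X(u,u')$ and $X(u',u)$ is blocking.}
\end{equation}
The skeleton edge is \emph{violated} if both sets have more than $s/10$ peers. A relay is \emph{faulty} if one of its skeleton edges is violated. Let $V_\ell$ be the fraction of faulty relays in layer $\ell$. These definitions do not involve $\rho$.

For a hub $u$, let $I(u)$ be the number of its peers that have a mate in an incoming relay. The hub is \emph{hungry} if $I(u)\le(j-1)s$, and \emph{sated} if $I(u)\ge 2js-s/10$. It cannot be both. The next lemma says that the input reaches the last level unless a single layer contains many faults. Small errors in different layers do not add up.

\begin{lem}\label{lem:restore}
Suppose that $V_\ell\le1/600$ for every $\ell$. Then at least a fraction $23/24$ of the hubs of level $K$ are hungry if $i=0$, and at least that fraction are sated if $i=1$.
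\end{lem}

\begin{Proof}
Call a hub \emph{correct} if it is at level $0$, or if it is hungry and $i=0$, or if it is sated and $i=1$. Call a relay \emph{good} if it is not faulty and its source is correct. We claim that a hub $u$ of level $\ell\ge1$ is correct whenever all but at most $j/2$ of its incoming relays are good.

Let $i=0$, and let $r$ be a good incoming relay with source $u'$. The hub $u'$ is hungry, also when it is at level $0$. At most $(j-1)s$ of its peers are mated in incoming relays and at most $js$ in outgoing relays, so at least $s$ are single. Since $r$ is not faulty, $|X(r,u')|\le s/10$. This set contains every peer of $r$ mated in $u$. Hence
\[
I(u)\le js/2+3js/10\le(j-1)s .
\]

Let $i=1$, and suppose that $u$ is not sated. Then $|X(u,r)|>s/10$ for every incoming relay $r$. If $r$ is good, it follows that at most $s/10$ of its peers are single. At most $s/10$ are mated in its source, which is sated or has no edges. So each good relay supplies at least $4s/5$ mates to $u$. This gives $I(u)\ge(5j/2)(4s/5)=2js$, a contradiction. The claim is proved.

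Let $a_\ell$ be the fraction of incorrect hubs at level $\ell$, so $a_0=0$. Assume that $a_{\ell-1}\le1/24$. By the claim, an incorrect hub of level $\ell$ has more than $j/4$ faulty incoming relays, or more than $j/4$ incoming relays with an incorrect source. By Markov's inequality, the first case concerns a fraction at most $12V_\ell\le1/50$ of the hubs.

For the second case, let $\varphi(u)$ be the proportion of the incoming relays of $u$ that have an incorrect source. Its mean over level $\ell$ is $a_{\ell-1}$. If a block has a fraction $a$ of incorrect hubs, the singular value bound shows that the corresponding proportion for this block has variance at most $4a/j$. As $\varphi$ is the average of the three proportions, its variance is at most $4a_{\ell-1}/j$. The second case means $\varphi(u)>1/12$. By Chebyshev's inequality, it concerns a fraction at most $24^2\cdot4/(24j)<1/50$ of the hubs.

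Thus $a_\ell\le1/25$, and the lemma follows by induction.
\end{Proof}

\section{Slowness result}
\label{sec:slow}

\begin{thm}\label{thm:lower}
There are absolute constants $c,\eps_0>0$ with the following property. For every large enough $n$ and every private-coin protocol that runs for at most $c\log n$ rounds, there is a bipartite instance with $n$ peers, unit quotas and global preferences on which the output has more than $\eps_0m$ blocking pairs with probability at least $9/10$.
\end{thm}

A fast protocol cannot carry the input to the last level, so by Lemma~\ref{lem:restore} it must sacrifice some layer. With shared coins it could choose this layer at random. With private coins, the law of large numbers makes the choice essentially deterministic. The protocol can still observe the densities and try to sacrifice a layer with few edges. We will see that this cannot succeed for all densities.

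Let $K$ be the largest integer for which the layered network has at most $n$ peers, so that $K=\Theta(\log n)$. We add isolated peers to reach exactly $n$. Fix a private-coin protocol with at most $K$ rounds. Let $v^i_\ell(\rho)$ be the expectation of $V_\ell$ for its output on $G(\rho,i)$, taken over the instance and the coins. Put $\delta=1/1000$. Below, $o(1)$ refers to $K\to\infty$, uniformly in the protocol, in $\rho$ and in $i$.

\begin{lem}\label{lem:concentration}
\begin{itemize}
\item[(a)] With probability $1-o(1)$, we have $|V_\ell-v^i_\ell(\rho)|\le\delta/4$ for all $\ell$.
\item[(b)] If $K$ is large enough, then for every $\rho$ there are $i$ and $\ell$ with $v^i_\ell(\rho)>\delta$.
\end{itemize}
\end{lem}

\begin{Proof}
The mate of a peer is determined by the lists and coins of the peers within distance $K+1$. The mates in a group are therefore a function of the coins and acceptance variables in the skeleton ball of radius $K+2$ around that group. All these variables are independent.

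(a) Whether a relay is faulty depends on the mates in its own group, its source and its target. So the events attached to two relays at skeleton distance more than $2K+6$ are independent. A ball of that radius has at most $(4j)^{2K+7}$ nodes, and a layer has at least $N$ relays. Hence
\[
\operatorname{Var}V_\ell\le(4j)^{2K+7}/N=(4j)^{7-K}.
\]
Chebyshev's inequality and a union bound over the $K$ layers give (a).

(b) Suppose that $v^i_\ell(\rho)\le\delta$ for all $i$ and $\ell$. By (a) and Lemma~\ref{lem:restore}, with probability $1-o(1)$, most hubs of level $K$ are hungry when $i=0$, and most are sated when $i=1$. But level $K$ is at skeleton distance $2K-1>K+2$ from the relays of layer $1$. The mates at level $K$ thus have the same joint law under both inputs, a contradiction.
\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{thm:lower}]
We first choose the densities. Each $v^i_\ell(\rho)$ is a sum, over finitely many graphs, of the probability of the graph times a number that does not depend on $\rho$. It is therefore a polynomial in $\rho$. Let $v_\ell=\max(v^0_\ell,v^1_\ell)$, and define a continuous map $\Psi:[0,1]^K\to[0,1]^K$ by
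\[
\Psi(\rho)_\ell=\min\Bigl(1,\max\bigl(0,\,2v_\ell(\rho)/\delta-1\bigr)\Bigr).
\]
By Brouwer's theorem, $\Psi$ has a fixed point $\rho$. At this point, every layer with $\rho_\ell>0$ has $v_\ell(\rho)>\delta/2$. By Lemma~\ref{lem:concentration}(b), some layer has $\rho_\ell=1$.

Give layer $\ell$ the weight $\omega_\ell=\rho_\ell N_\ell s^2$. Call it \emph{dense} if $\rho_\ell\ge3^{-K}$, and let $\omega$ be the total weight of the dense layers. Since some density equals $1$, we have $\omega\ge Ns^2$. The other layers have total weight at most
\[
3^{-K}s^2\sum_{\ell\ge1}N_\ell\le Ns^2/2\le\omega/2 .
\]
Every dense layer satisfies $v^i_\ell(\rho)>\delta/2$ for at least one input. We choose $i$ so that the dense layers with this property have total weight at least $\omega/2$, and call these layers \emph{selected}.

On $G(\rho,i)$, each of the following three events has probability $1-o(1)$.
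\begin{enumerate}
\item \emph{Every selected layer has $V_\ell\ge\delta/4$.} This is Lemma~\ref{lem:concentration}(a).

\item \emph{We have $m\le20j^2\omega$.} Layer $\ell$ has $3jN_\ell$ relays, each with at most $4js^2$ possible pairs. So $\E m\le12j^2\sum_\ell\omega_\ell\le18j^2\omega$. As $m$ is a sum of independent Bernoulli variables and $\omega\to\infty$, Chebyshev's inequality applies.

\item \emph{For every remaining skeleton edge in a dense layer $\ell$, any two sets of more than $s/10$ peers, one in each of its groups, span at least $\rho_\ell s^2/200$ acceptable pairs.} For fixed sets, the Chernoff bound gives a failure probability of at most
\[
\exp(-\rho_\ell s^2/800)\le\exp\bigl(-(4/3)^Ks/800\bigr).
\]
There are $2^{O(K)}$ skeleton edges and at most $2^{(2j+1)s}$ pairs of sets for each, so a union bound applies.
\end{enumerate}

Suppose that all three events occur. By~\eqref{eq:block}, each faulty relay in a selected layer $\ell$ is incident to at least $\rho_\ell s^2/200$ blocking pairs. Different relays give different pairs. Hence
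\[
\beta(C)\ \ge\sum_{\ell\text{ selected}}\frac\delta4\cdot3jN_\ell\cdot\frac{\rho_\ell s^2}{200}
\ \ge\ \frac{3j\delta}{1600}\,\omega\ >\ 10^{-11}m .
\]
For large $K$, this happens with probability at least $9/10$ over the instance and the coins. It then happens with probability at least $9/10$ on some fixed instance. The theorem follows with $\eps_0=10^{-11}$, a constant we have not tried to optimize.
\end{Proof}

\section{Convergence results}
\label{sec:convergence}

We return to general acceptance graphs and to quotas at most $b$. The first result shows that a network can only be slow if its degrees are very unequal.

\begin{thm}\label{thm:private}
For every $\eps\in(0,1)$ and $b\ge1$ there are a constant $A=A(\eps,b)$ and a private-coin protocol with the following property. Given a bound $\kappa$ on the heterogeneity, it runs for $O\bigl((b/\eps)^5\log\kappa\bigr)+A$ rounds, and its output satisfies
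\[
\E\,\beta(C)\le\eps m+A\nu .
\]
\end{thm}

Some additive term is unavoidable: in a disjoint union of preference cycles of length three with unit quotas, at least a third of the edges are always blocking.

The protocol first computes fractional collaborations by exchanging offers, and then rounds them. It has two integer parameters, $k\ge20$ and $t\ge0$. We write $\alpha=1/k$.

\paragraph{Offers.}
For an edge $e=\{p,q\}$, let $D(e)=\max(d(p),d(q))$. If $D(e)\le\alpha^{-4}$, the edge is \emph{thick} and has capacity $c(e)=1$. Otherwise it is \emph{thin} and has capacity $c(e)=1/(\alpha D(e))<\alpha^3$. For any function on the edges, its value at a peer means the sum over the incident edges. We have
\begin{equation}\label{eq:cap}
c(p)\le\alpha^{-4}\quad\text{for every peer }p.
\end{equation}
This is clear if $d(p)\le\alpha^{-4}$. Otherwise every edge at $p$ has capacity at most $1/(\alpha d(p))$.

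Each peer holds a real \emph{budget} $\theta_p\ge0$, which it offers to its neighbors in order of preference. If its edges are $e_1,e_2,\dots$ from best to worst, its offer on $e_h$ is
\[
a_p(e_h)=\min\Bigl(c(e_h),\ \bigl(\theta_p-\textstyle\sum_{h'<h}c(e_{h'})\bigr)^+\Bigr).
\]
The amount accepted on $e=\{p,q\}$ is $x(e)=\min(a_p(e),a_q(e))$. The amount refused to $p$ is $R_p(\theta)=\sum_{e\ni p}(a_p(e)-x(e))$. Starting from $\theta_p=b(p)$, all peers apply $t$ times the update
\[
\theta_p\leftarrow F_p(\theta)=b(p)+(1-\alpha^5)\,R_p(\theta).
\]
As in the Gale--Shapley algorithm, a peer makes up for refusals by going further down its list. Here all peers propose, and each gives up a small part of what is refused.

From now on $\theta$ and $x$ denote the values after $t$ updates. Put $\xi_p=|\theta_p-F_p(\theta)|$ and $\xi=\sum_p\xi_p$. Call $p$ \emph{selective} if $\theta_p<c(p)$. Let $\tau$ be the size of a smallest vertex cover of the acceptance graph.

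\begin{lem}\label{lem:offers}
We have $\xi\le\alpha^{-4}\tau e^{-\alpha^5t}$. Every peer satisfies $x(p)\le b(p)+\xi_p$, and every selective peer satisfies $x(p)\ge b(p)-\alpha-\xi_p$.
\end{lem}

\begin{Proof}
An edge $e=\{p,q\}$ with $g=a_p(e)-a_q(e)$ contributes $g^+$ to $R_p$ and $g^-$ to $R_q$. Mark with a prime the quantities for a second budget vector. Then
\[
|g^+-g'^+|+|g^--g'^-|=|g-g'|\le|a_p(e)-a'_p(e)|+|a_q(e)-a'_q(e)| .
\]
Moreover $\sum_{e\ni p}|a_p(e)-a'_p(e)|\le|\theta_p-\theta'_p|$. Summing over the edges shows that $F$ contracts $\ell_1$ distances by the factor $1-\alpha^5$. The first update moves the budgets by at most $\sum_pR_p\le\sum_ec(e)$, which is at most $\alpha^{-4}\tau$ by~\eqref{eq:cap}. This gives the bound on $\xi$.

The other two bounds follow from $x(p)=\min(\theta_p,c(p))-R_p(\theta)$, since $0\le\alpha^5R_p(\theta)\le\alpha$ by~\eqref{eq:cap}.
\end{Proof}

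\paragraph{Scores.}
An edge is \emph{saturated} if $x(e)=c(e)$. We call it \emph{firm} if it is thick and saturated. An unsaturated edge $e$ has an end $p$ with $a_p(e)<c(e)$. We choose one such end as the \emph{owner} of $e$. The owner is selective and offers nothing on the edges it ranks after $e$. In particular, a peer owns at most one edge with $x(e)>0$.

The \emph{score} $W(e)$ of an edge is the sum of the degrees of its selective ends, plus $1$ if the edge is firm. Thus $0\le W(e)\le3\Delta$. We extend $W$ linearly to sets of edges and to functions on the edges. Put
\[
U=\sum_{p\text{ selective}}d(p)\,b(p)+\#\{\text{firm edges}\}\ \le\ 3bm .
\]

\begin{lem}\label{lem:score}
Every configuration $C$ contained in the support of $x$ satisfies
\[
\beta(C)\le W(x)-W(C)+4\alpha bm+2\Delta\xi .
\]
\end{lem}

\begin{Proof}
Let $e$ be an unsaturated blocking pair. Its owner prefers all its mates in $C$ to the other end of $e$, so it is under-mated. The blocking pairs that are unsaturated or firm therefore number at most
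\[
\sum_{p\text{ selective}}d(p)\bigl(b(p)-\deg_C(p)\bigr)+\#\{\text{firm edges outside }C\}=U-W(C).
\]
By Lemma~\ref{lem:offers},
\[
U-W(x)=\sum_{p\text{ selective}}d(p)\bigl(b(p)-x(p)\bigr)\le2\alpha m+\Delta\xi .
\]
The remaining blocking pairs are thin and saturated. The number of such edges is at most
\[
\sum_e\alpha D(e)\,x(e)\le\alpha\sum_pd(p)\,x(p)\le2\alpha bm+\Delta\xi .
\]
Adding these bounds proves the lemma.
\end{Proof}

\paragraph{Rounding.}
It remains to find a configuration whose score is nearly that of $x$.

\begin{lem}\label{lem:round}
In a number of rounds that depends only on $k$ and $b$, and with private coins, the peers can compute a configuration $C$ in the support of $x$ such that
\[
\E\,W(C)\ge W(x)-36\alpha bm-3\Delta\xi-2\alpha^{-4}\nu .
\]
\end{lem}

\begin{Proof}
\emph{Step 1: respecting the quotas.} A peer with $x(p)>b(p)$ removes a total of $x(p)-b(p)\le\xi_p$ from the values on its edges. It starts with the edges that are not firm. If they do not suffice, the amount left to remove is an integer, and it sets that many firm edges to zero. Let $y(e)$ be the smaller of the two values left on $e$ by its ends. Then $y(p)\le b(p)$ for all $p$, the value of $y$ on a firm edge is $0$ or $1$, and
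\[
W(x)-3\Delta\xi\le W(y)\le U .
\]

\emph{Step 2: reducing the degrees.} An edge with $y(e)\ge\alpha^3$ is \emph{large}, and is kept with value $z(e)=y(e)$. Large edges are thick. Any other edge is kept independently with probability $y(e)/\alpha^3$, and then gets the value $z(e)=\alpha^3$. Next, all peers with $z(p)>(1+\alpha)b(p)$ simultaneously discard all their edges. Let $H$ be the graph of the surviving edges, and set $z=0$ outside $H$. The degrees in $H$ are at most $2b\alpha^{-3}$.

Given that an edge at $p$ is kept, the total at $p$ before discarding has mean at most $b(p)+\alpha^3$ and variance at most $\alpha^3b(p)$. By Chebyshev's inequality, $p$ discards its edges with conditional probability at most $4\alpha$. Hence
\begin{equation}\label{eq:sample}
\E\,W(z)\ge(1-8\alpha)W(y).
\end{equation}

\emph{Step 3: $H$ contains a good configuration.} This step belongs to the analysis only. Consider the thick edges with $0<x(e)<1$, each oriented away from its owner. Out-degrees are at most one, so the cycles of this graph are directed and vertex-disjoint. On such a cycle every peer prefers its incoming edge to its outgoing edge, so it is a preference cycle. At most $\nu$ of these cycles are odd. Let $z'$ be $z$ with one edge of each odd cycle set to zero. Then $W(z')\ge W(z)-2\alpha^{-4}\nu$.

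We use Edmonds' description of the simple $b$-matching polytope~\cite[Chapter~33]{Sch}. A function $f$ from the edges to $[0,1]$ is a convex combination of configurations if and only if $f(p)\le b(p)$ for all $p$ and
\begin{equation}\label{eq:blossom}
\sum_{e\subseteq S}f(e)+\sum_{e\in J}f(e)\le\lfloor h/2\rfloor,
\qquad h=\sum_{p\in S}b(p)+|J|,
\end{equation}
for every set $S$ of peers and every set $J$ of edges with exactly one end in $S$.

We check that $(1-2\alpha)z'$ satisfies these conditions. The quota conditions hold because $(1-2\alpha)(1+\alpha)\le1-\alpha$. For~\eqref{eq:blossom}, let $\Sigma$ be the left side evaluated at $z'$.
\begin{itemize}
\item If $h\le1$, then $\Sigma=0$.
\item If $h>k$, then $2\Sigma\le\sum_{p\in S}z'(p)+|J|\le(1+\alpha)h$, while $2\lfloor h/2\rfloor\ge(1-\alpha)h$.
\item Let $2\le h\le k$. The restriction of $z'$ to the large edges respects the quotas, and its non-integral edges form a bipartite graph. By total unimodularity it is a convex combination of configurations, so it contributes at most $\lfloor h/2\rfloor$ to $\Sigma$. At most $h^2$ other edges appear in $\Sigma$, and they contribute at most $k^2\alpha^3=\alpha$. So $\Sigma\le(1+\alpha)\lfloor h/2\rfloor$.
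\end{itemize}
In each case $(1-2\alpha)\Sigma\le\lfloor h/2\rfloor$. Consequently, a configuration $C^*\subseteq H$ of maximum score satisfies
\begin{equation}\label{eq:exist}
W(C^*)\ge(1-2\alpha)W(z)-2\alpha^{-4}\nu .
\end{equation}

\emph{Step 4: local search.} An \emph{exchange} for a configuration $C\subseteq H$ is a connected set $Y$ of at most $4k$ edges of $H$ such that the symmetric difference $C\triangle Y$ is a configuration. Its \emph{gain} is $W(C\triangle Y)-W(C)$. We claim that the positive gains add up to at least $(1-\alpha)W(C^*)-W(C)$.

At each peer, pair as many edges of $C\setminus C^*$ as possible with edges of $C^*\setminus C$. This splits $C\triangle C^*$ into alternating trails, open or closed. Along each trail, number the edges of $C^*$ consecutively and delete a residue class modulo $k$ of least total score, possibly empty. The remaining pieces have at most $4k$ edges each. An edge of $C^*$ lies in the same piece as the edges paired with it, and at most $b(p)-\deg_C(p)$ edges of $C^*\setminus C$ are unpaired at $p$. So each piece is an exchange. The deleted edges have total score at most $\alpha W(C^*)$, which proves the claim.

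Let $M=M(k,b)$ bound the number of connected sets of at most $4k$ edges of $H$ that share a peer with a given one. The search starts from the empty configuration and runs in phases of $O(k)$ rounds. In a phase, each exchange of positive gain is activated independently with probability $1/(2M)$, by its peer of smallest identifier. It is carried out if it shares no peer with another activated exchange. So each is carried out with probability at least $1/(4M)$.

By the claim, a phase reduces the gap $(1-\alpha)W(C^*)-\E[W(C)\mid H]$ to at most $1-1/(4M)$ times its value. After $\lceil4M\ln k\rceil$ phases, $\E[W(C)\mid H]\ge(1-2\alpha)W(C^*)$. With~\eqref{eq:sample} and~\eqref{eq:exist}, this gives
\[
\E\,W(C)\ge(1-12\alpha)W(y)-2\alpha^{-4}\nu .
\]
The bounds on $W(y)$ in Step 1 and $U\le3bm$ complete the proof.
\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{thm:private}]
By Lemmas~\ref{lem:offers}, \ref{lem:score} and~\ref{lem:round}, on every instance
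\begin{equation}\label{eq:main}
\E\,\beta(C)\le40\alpha bm+5\alpha^{-4}\Delta\tau\,e^{-\alpha^5t}+2\alpha^{-4}\nu .
\end{equation}
We have $\Delta\tau\le\Delta n_+\le2\kappa m$. Take $k=\lceil50b/\eps\rceil$ and $t=\lceil k^5\ln(\kappa k^5)\rceil$. The middle term is then at most $10\alpha m$, so the first two terms add up to at most $\eps m$.
\end{Proof}

Shared coins let the peers agree on a few ranges of degrees to ignore. This removes the dependence on $\kappa$. The next theorem extends the constant running time of~\cite{CC} to quotas and non-bipartite networks, with no claim of improvement in message size or in the dependence on $\eps$.

\begin{thm}\label{thm:shared}
For every $\eps\in(0,1)$ and $b\ge1$ there are a constant $A'=A'(\eps,b)$ and a protocol that uses $O(\log(2b/\eps))$ shared random bits and runs for at most $A'$ rounds. Its output satisfies $\E\,\beta(C)\le\eps m$ if $\nu=0$, and $\E\,\beta(C)\le\eps m+A'n_+$ in general.
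\end{thm}

\begin{Proof}
Let $k$ be the least power of two with $k\ge67b^2/\eps$. The \emph{class} of an edge $e$ is $\lfloor\log_kD(e)\rfloor$, and that of a non-isolated peer $p$ is $\lfloor\log_kd(p)\rfloor$. The shared bits select a uniform residue modulo $k$. We ignore the edges whose class has this residue. Their expected number is $\alpha m$.

The other classes form runs of fewer than $k$ consecutive values, which we number in increasing order. Let $G_i$ be the instance formed by the edges of run $i$, with the inherited lists and quotas. Let $\Delta_i$ be the largest $D(e)$ in $G_i$, or $0$ if there is no edge. Let $P_i$ be the set of peers whose class is in run $i$. Here $d$ and $D$ always refer to the original graph.

The sets $P_i$ are disjoint, $P_i$ is a vertex cover of $G_i$, and the degrees in $G_i$ are at most $\Delta_i$. Also $\Delta_i\le k^kd(p)$ for $p\in P_i$, so $\sum_i\Delta_i|P_i|\le2k^km$. We run the preceding protocol on all the $G_i$ in parallel, with $t=\lceil k^5\ln k^{k+5}\rceil$, and obtain configurations $C_i$. By~\eqref{eq:main}, the expected total number of pairs that block $C_i$ in $G_i$ is at most
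\[
40\alpha bm+10\alpha m+2\alpha^{-4}\sum_i\nu(G_i).
\]
The last sum is zero if $\nu=0$. In general it is at most $\sum_i|P_i|\le n_+$.

Each peer now names its mates in the highest run in which it has any. Suppose that an edge of $G_i$ blocks the output but does not block $C_i$. Then one of its ends has lost an edge of $C_i$. Each lost edge of $C_i$ accounts for at most $2\Delta_i$ such pairs.

An edge of $C_i$ is lost only if it shares a peer with an edge $f$ of some $C_{i'}$ with $i'>i$. A given $f$ meets at most $2b$ edges of each $C_i$. As consecutive runs are separated by an ignored class,
\[
\sum_{i<i'}\Delta_i\le(\alpha+\alpha^2+\cdots)D(f)\le2\alpha D(f).
\]
So $f$ accounts for at most $8\alpha bD(f)$ new blocking pairs. An end of $f$ of degree $D(f)$ lies in $P_{i'}$ and has at most $b$ edges in $C_{i'}$. The sum of $D(f)$ over the edges of all the $C_{i'}$ is therefore at most $2bm$, and the losses create at most $16\alpha b^2m$ blocking pairs.

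Counting all ignored edges as blocking, the terms proportional to $m$ add up to at most $67\alpha b^2m\le\eps m$.
\end{Proof}

Since $\nu\le n_+/3$, the additive terms in Theorems~\ref{thm:private} and~\ref{thm:shared} are at most $\eps m$ once the average degree exceeds a constant depending on $\eps$ and $b$. Applying the theorems with $\eps/2$ then gives $\E\,\beta(C)\le\eps m$ for arbitrary preferences, even when no stable configuration exists. For instances without odd preference cycles, we obtain the exact order of the convergence time.

\begin{cor}\label{cor:tight}
Fix $b\ge1$ and $0<\eps\le\eps_0/2$. Consider the instances with quotas at most $b$ in one of four classes: global preferences, acyclic preferences, bipartite acceptance graph, or $\nu=0$. The least number of rounds that guarantees $\E\,\beta(C)\le\eps m$ is
\begin{itemize}
\item $\Theta(\log n)$ with private coins, over the instances with $n$ peers;
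\item $\Theta(\log\kappa)$ with private coins, over the instances of heterogeneity at most $\kappa$, as $\kappa\to\infty$;
\item $O(1)$ with shared coins.
\end{itemize}
\end{cor}

\begin{Proof}
All four classes have $\nu=0$, so Theorems~\ref{thm:private} and~\ref{thm:shared} give the upper bounds. All four contain the instances of Theorem~\ref{thm:lower}, on which a faster protocol has $\E\,\beta(C)>0.9\,\eps_0m$. For the second item, apply that theorem with $n=\lfloor\kappa\rfloor$.
\end{Proof}

\section{Future Work and Conclusions}

Our bounds are tight for a small fixed $\eps$, but the dependence on $\eps$ remains open. The constant $\eps_0$ is tiny, and the local search makes $A$ and $A'$ large. It would also be useful to handle unbounded quotas, and to remove the additive terms for sparse instances that have odd preference cycles and yet admit a stable configuration.

The results concern static instances, but they bear on the question of dynamics raised in~\cite{LMV}. Suppose that during one run each peer leaves with probability at most $\lambda$, independently of the coins, and that newcomers bring at most $\lambda m$ edges. In the configuration computed for the initial instance, a given peer then loses a mate with probability at most $b\lambda$. The expected number of blocking pairs grows by at most $(2b+1)\lambda m$. The running time thus indicates how much change per round can be absorbed. Our lower bound applies to a network that starts without common information, and a lower bound for a long-lived network under churn is still to be found.

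For almost stability, the worst globally ranked network is as slow, up to a constant factor, as the worst marriage instance or the worst acyclic instance. The cost is logarithmic in the heterogeneity of the degrees. A tracker that gives the same few random bits to every peer is enough to remove it.

\end{document}
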